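\documentclass[pre,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\ECT}{\widehat{\mathbf{E}}}
\newcommand{\Cmu}{C_\mu}
\newcommand{\CCT}{\widehat{C}_\mu}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Long Memory as a Noisy Measurement of Scale:\\
A short proof of the transition in fractal renewal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Marzen and Crutchfield found that renewal processes with survival function
$\min(1,t^{-\alpha})$, in continuous or discrete time, have divergent excess
entropy only at $\alpha=1$ and divergent statistical complexity for all
$0<\alpha\leq1$. (In that range the mean interevent interval is infinite, and
both quantities are defined by conditioning on an event in a window of growing
length $\ell$.) Their derivation expands several divergent integrals and sums
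and then cancels the leading terms. Here, we prove the same formulae and
divergence rates, with the same definitions, without those expansions. For a
pure power law, the logarithms of the times to the next and from the last event
are the input and output of an additive-noise channel. At $\alpha=1$ the input
is uniform on an interval of length $\log\ell$ and the noise has entropy $2$,
which gives the excess entropy $\log\log\ell-2+o(1)$. One chain-rule inequality
then accounts for both the short-time cutoff and the discreteness of time. It
also shows that for $0<\alpha<1$ the discrete-time and continuous-time excess
entropies are equal.
\end{abstract}

\maketitle

\section{Introduction}

How much does a time series remember? Information theory offers two answers
that do not depend on how measurements are labeled. The \emph{excess entropy}
is the information that the past shares with the future \cite{Bial01,Crut03}.
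The \emph{statistical complexity} is the information that an optimal predictor
has to keep \cite{Shal01}. A divergence in either is a sign of long memory, and
ergodic examples with divergent excess entropy have usually been built for the
purpose \cite{Trav14,Debo14}.

Marzen and Crutchfield \cite{Marz16} located such a divergence in a familiar
family, the \emph{fractal renewal processes}, whose interevent intervals follow
a Pareto law with exponent $\alpha$. After extending the two measures to
infinite mean intervals by conditioning on an event in a finite window, they
found that the statistical complexity diverges for all $\alpha\leq1$, while the
excess entropy diverges at $\alpha=1$ alone, and there only double
logarithmically.

Their calculation builds on the causal states and excess entropy formulae of
Refs.~\cite{Marz15a,Marz15b}. It writes the windowed excess entropy as a sum of
five terms, finds their asymptotics, and checks that the contributions of order
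$\log\ell$ cancel. Discrete time takes a second round of expansions at
$\alpha=1$ and a time-binning comparison elsewhere. We know of no other
derivation. Reference~\cite{Marz23} quotes the result to benchmark predictors,
and the general bound on renewal-process memory in Ref.~\cite{Han24} is
logarithmic, too coarse to detect the transition.

Here, we obtain these results from a change of variables and the chain rule.
The change of variables turns the problem into an additive-noise channel, so
that the terms of order $\log\ell$ never enter the excess entropy. The chain
rule treats continuous and discrete time in a single step.

The ingredients have precedents. The scaling property of the Pareto law is
classical, and Blanchet, Glynn, and Thorisson \cite{Blan15} prove its
asymptotic counterpart, for the ratio of age to total interval, in renewal
processes with $0<\alpha<1$. That multiplicative noise acting on a log-uniform
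input transmits a double logarithm is known from fading channels, as is the use
of a test density to bound the output entropy; see Lapidoth and Moser
\cite{Lapi03} and the exposition in Ref.~\cite{Duri11}. Splitting a mutual
information according to a binary variable is standard and was applied to
excess entropy in Refs.~\cite{Trav14,Debo14,Marz16}. Our contribution is to
recognize the channel in the renewal process and to trap both the continuous
and the discrete process between two copies of it.

Section~\ref{sec:Background} fixes the definitions. Section~\ref{sec:Memory}
states the results and proves the two tools, and Sec.~\ref{sec:Conclusion}
interprets them. Appendices~\ref{app:Direct}--\ref{app:Restore} complete the
proof. Beyond the stationary law of a renewal process, it uses only textbook
properties of entropy and mutual information \cite{Cove06,Pins64}.

\section{Background}
\label{sec:Background}

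Fix $\alpha>0$. Logarithms are natural, $\avg{\cdot}$ denotes expectation, and
$H[\cdot]$ is the Shannon entropy of a discrete variable or the differential
entropy of a continuous one. Hats mark continuous-time quantities.

The continuous-time fractal renewal process has independent interevent
intervals with survival function and density:
\begin{align*}
\Phi(t)=\max(1,t)^{-\alpha}~,\qquad \phi(t)=-\Phi'(t)~.
\end{align*}
In the discrete-time process, consecutive events are separated by $n\geq0$
silent steps with probability $F(n)=\Phi(n)-\Phi(n+1)$.

Let $A$ be the length of the silence since the last event and $B$ that of the
silence until the next. When $\alpha>1$ the mean interval is finite, and in the
stationary process $(A,B)$ has law proportional to $\phi(a+b)$, or to $F(a+b)$,
on $a,b\geq0$. All other intervals are independent of this pair and of one
another. So, the excess entropy is $I[A;B]$. The statistical complexity is the
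entropy of the \emph{causal state}, the class of pasts that predict the same
future. The past affects the future only through $A$, and distinct ages $a$
give distinct survival functions $\Phi(a+b)/\Phi(a)$ for $B$. So, the causal
state is $A$, and the statistical complexity is $H[A]=H[B]$; compare
Refs.~\cite{Marz15a,Marz15b,Marz17}.

When $\alpha\leq1$ this law cannot be normalized, and there is no stationary
renewal process. Reference~\cite{Marz16} therefore conditions on an event
within time $\ell$, which gives the density:
\begin{align}
p_\ell(a,b)=\frac{\phi(a+b)}{Z(\ell)}~,\qquad a\geq0,~~0\leq b\leq\ell~,
\label{eq:Law}
\end{align}
with $Z(\ell)=\int_0^\ell\Phi(b)\,db$. In discrete time $a$, $b$, and $\ell$ are
integers, $F$ replaces $\phi$, and $Z(y)=\sum_{0\leq n\leq y}\Phi(n)$. In both
cases $B$ has law $\Phi(b)/Z(\ell)$ on $[0,\ell]$. By symmetry, this is also
the law of the age given an event in the preceding window. The finite-length
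measures are then:
\begin{align*}
\EE(\ell)=I[A;B]\qquad\text{and}\qquad\Cmu^\ell=H[B]~.
\end{align*}
These are the quantities in Eqs.~(B1) and (B2) of Ref.~\cite{Marz16}. As there,
$\EE$ and $\Cmu$ for $\alpha\leq1$ are \emph{defined} as their limits as
$\ell\to\infty$. For $\alpha>1$, Eq.~(\ref{eq:Law}) with $\ell=\infty$ is the
stationary law.

\section{Memory and Scale in Fractal Renewal Processes}
\label{sec:Memory}

We prove the following. In continuous time the excess entropy is:
\begin{align}
\ECT=\begin{cases}
\log\frac{\alpha^2}{\alpha-1}-1 & \alpha>1\\
\infty & \alpha=1\\
E_\alpha & \alpha<1
\end{cases}~,
\label{eq:E}
\end{align}
where $E_\alpha$ is the finite constant:
\begin{align*}
E_\alpha=\frac{\alpha^2+\alpha-1}{\alpha(1-\alpha)}
 +\log\frac{\alpha}{1-\alpha}-(1-\alpha)K_\alpha~,
\end{align*}
with $K_\alpha=\int_0^\infty g(u)\log g(u)\,du$ and
$g(u)=u^{-\alpha}-(1+u)^{-\alpha}$. The statistical complexity is:
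\begin{align}
\CCT=\begin{cases}
\frac{1}{\alpha-1}+\log\frac{\alpha}{\alpha-1} & \alpha>1\\
\infty & \alpha\leq1
\end{cases}~.
\label{eq:C}
\end{align}
In discrete time:
\begin{align}
\EE\leq\Cmu<\infty~~(\alpha>1)~,\qquad \EE=E_\alpha~~(\alpha<1)~.
\label{eq:Discrete}
\end{align}
Finally, in continuous and discrete time alike, the divergence rates are:
\begin{align}
\EE(\ell)&=\log\log\ell-2+o(1)\qquad(\alpha=1)~,
\label{eq:ERate}\\
\Cmu^\ell&\sim\begin{cases}
\frac12\log\ell & \alpha=1\\
\log\ell & \alpha<1
\end{cases}~.
\label{eq:CRate}
\end{align}
Equations~(\ref{eq:E})--(\ref{eq:CRate}) contain the main result of
Ref.~\cite{Marz16}. The equality $\EE=E_\alpha$ sharpens the finiteness
asserted there.

The first tool is a scaling identity. Let $Y$ be a Pareto variable:
$\Pr(Y>y)=y^{-\alpha}$ for $y\geq1$. Since $\log Y$ is exponential with mean
$1/\alpha$:
\begin{align}
H[Y]=-\avg{\log(\alpha Y^{-\alpha-1})}=1+\frac1\alpha-\log\alpha~.
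\label{eq:HY}
\end{align}
Put $M=\max(1,B)$. In continuous time, Eq.~(\ref{eq:Law}) gives
$\Pr(A+B>yM\,|\,B)=\Phi(yM)/\Phi(B)=y^{-\alpha}$ for $y\geq1$. That is:
\begin{align}
A+B=MY~,\quad\text{with $Y$ independent of $B$}~.
\label{eq:Scale}
\end{align}
Above the cutoff $M=B$, and so:
\begin{align}
\log A=\log B+N~,\qquad N=\log(Y-1)~.
\label{eq:Channel}
\end{align}
This is an additive-noise channel, and its noise does not depend on the window.

The second tool controls the effect of adding or removing a small amount of
probability. For a finite measure $\nu$ on pairs $(a,b)$, write $|\nu|$ for its
mass and $I(\nu)$ for $I[A;B]$ under $\nu/|\nu|$. If $\nu=\nu_1+\nu_2$ and
$\epsilon=|\nu_2|/|\nu|$, then:
\begin{align}
I(\nu)=(1-\epsilon)I(\nu_1)+\epsilon I(\nu_2)+\delta~,
\quad|\delta|\leq h(\epsilon)~,
\label{eq:Mix}
\end{align}
where $h$ is the binary entropy function. To see this, let $J\in\{1,2\}$ record
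which component the pair was drawn from, and expand $I[A;B,J]$ in both orders:
\begin{align*}
I[A;B]+I[A;J|B]=I[A;B|J]+I[A;J]~.
\end{align*}
The second term on each side lies between $0$ and $H[J]=h(\epsilon)$, which
proves Eq.~(\ref{eq:Mix}). Dropping $I(\nu_2)\geq0$ shows that whenever
$\nu_1\leq\nu$:
\begin{align}
I(\nu)\geq(1-\epsilon)I(\nu_1)-h(\epsilon)~,
\quad\epsilon=1-\frac{|\nu_1|}{|\nu|}~.
\label{eq:Mono}
\end{align}
This last form requires no knowledge of the discarded part other than its mass.

Appendix~\ref{app:Direct} reads off the statistical complexity and the case
$\alpha>1$. Appendix~\ref{app:Pure} evaluates the channel for $\alpha\leq1$,
and App.~\ref{app:Restore} passes from the channel to the two renewal
processes.

\section{Conclusion}
\label{sec:Conclusion}

Equation~(\ref{eq:Channel}) explains why the divergence of the excess entropy
is isolated. The past of a fractal renewal process reveals the order of
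magnitude of the next wait, with an error of fixed size. How informative this
is depends on how many orders of magnitude were plausible to begin with. Above
the cutoff, $\log B$ has density proportional to $e^{(1-\alpha)x}$ on
$0<x<\log\ell$. For $\alpha>1$ it stays near the lower end, and for $\alpha<1$
near the upper end. Only at $\alpha=1$ does it spread over the whole interval.
Its entropy is then $\log\log\ell$, and the $2$ in Eq.~(\ref{eq:ERate}) is the
entropy of the noise.

The statistical complexity, in contrast, measures time at a fixed absolute
resolution. It diverges as soon as typical waits grow without bound, whether or
not their order of magnitude is in doubt. This is why the two measures of
memory disagree for $\alpha<1$.

\appendix

\section{Statistical Complexity and the Finite-Mean Case}
\label{app:Direct}

Let $m=\avg{\log M}$ and $Z=Z(\ell)$. In either time setting
$\Phi(B)=M^{-\alpha}$, so:
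\begin{align}
H[B]=\log Z+\alpha m~.
\label{eq:HB}
\end{align}
In continuous time, Eq.~(\ref{eq:Scale}) gives $H[A|B]=H[Y]+m$, so:
\begin{align}
I[A;B]=H[A]-H[Y]-m~.
\label{eq:IAB}
\end{align}

Take $\alpha>1$ and $\ell=\infty$. In continuous time $Z=\alpha/(\alpha-1)$
and:
\begin{align*}
m=\frac1Z\int_1^\infty b^{-\alpha}\log b\,db=\frac{1}{\alpha(\alpha-1)}~.
\end{align*}
Equation~(\ref{eq:HB}) is now the first line of Eq.~(\ref{eq:C}). Since
$H[A]=H[B]$, Eq.~(\ref{eq:IAB}) gives $\ECT=\log Z+1/\alpha-H[Y]$, the first
line of Eq.~(\ref{eq:E}). In discrete time $Z$ and $m$ are convergent sums, so
$I[A;B]\leq H[B]<\infty$.

Take $\alpha\leq1$. In either setting $Z(y)=\int_1^y b^{-\alpha}db+O(1)$ for
$y\geq1$, because $\Phi$ is monotone. Hence $\log Z/\log\ell\to1-\alpha$. Also:
\begin{align*}
\frac{m}{\log\ell}=\int_0^1\Pr(B>\ell^x)\,dx
 =\int_0^1\left(1-\frac{Z(\ell^x)}{Z(\ell)}\right)dx~.
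\end{align*}
For $0<x<1$ the integrand lies in $[0,1]$ and tends to $1$ if $\alpha<1$ and to
$1-x$ if $\alpha=1$. The integral therefore tends to $1$ or to $1/2$. With
Eq.~(\ref{eq:HB}), this proves Eq.~(\ref{eq:CRate}) and the second line of
Eq.~(\ref{eq:C}).

\section{The Power Law without a Cutoff}
\label{app:Pure}

Let $k(t)=\alpha t^{-\alpha-1}$ for all $t>0$, and let $\kappa_{r,s}$ be the
measure with density $k(a+b)$ on the strip $a>0$, $r<b<s$. Its mass is
$\int_r^s b^{-\alpha}db$. Once it is normalized, $B$ has density proportional
to $b^{-\alpha}$ and $\Pr(A+B>yB\,|\,B)=y^{-\alpha}$. Thus
Eqs.~(\ref{eq:Scale}), (\ref{eq:Channel}), and (\ref{eq:IAB}) hold with $M=B$
throughout. We claim that for fixed $r>0$ and $s=\ell+O(1)$:
\begin{align}
I(\kappa_{r,s})=G(\ell)+o(1)~,
\label{eq:Pure}
\end{align}
where $G(\ell)=E_\alpha$ if $\alpha<1$ and $G(\ell)=\log\log\ell-2$ if
$\alpha=1$.

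When $\alpha<1$, the measure $\kappa_{0,s}$ is finite, and rescaling both
coordinates shows that $I(\kappa_{0,s})$ does not depend on $s$. At $s=1$,
$-\log B$ is exponential with mean $1/(1-\alpha)$ and $A$ has density
$(1-\alpha)g$. So, Eqs.~(\ref{eq:IAB}) and (\ref{eq:HY}) give:
\begin{align*}
I(\kappa_{0,s})&=-\log(1-\alpha)-(1-\alpha)K_\alpha-H[Y]+\frac{1}{1-\alpha}\\
&=E_\alpha~.
\end{align*}
Here $K_\alpha$ converges absolutely, as $g(u)\sim u^{-\alpha}$ at $0$ and
$g(u)\sim\alpha u^{-\alpha-1}$ at infinity. Now apply Eq.~(\ref{eq:Mix}) to
$\kappa_{0,s}=\kappa_{r,s}+\kappa_{0,r}$, for which
$\epsilon=(r/s)^{1-\alpha}\to0$. Two of the three informations equal
$E_\alpha$, leaving $|I(\kappa_{r,s})-E_\alpha|\leq h(\epsilon)/(1-\epsilon)$.
This proves Eq.~(\ref{eq:Pure}) for $\alpha<1$.

When $\alpha=1$, the input $X=\log B$ is uniform on an interval of length
$\lambda=\log(s/r)$. The noise is logistic, $\Pr(N>x)=1/(1+e^x)$, so it is
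symmetric and has finite variance. Changing variables,
$H[N]=H[Y]-\avg{N}=2$. Hence:
\begin{align*}
I(\kappa_{r,s})=I[X;X+N]=H[X+N]-2~.
\end{align*}
Conditioning on $N$ gives $H[X+N]\geq H[X]=\log\lambda$. For the reverse bound,
let $d(x)$ be the distance from $x$ to the input interval. Gibbs' inequality
with the probability density $e^{-d(x)}/(\lambda+2)$ gives:
\begin{align*}
H[X+N]&\leq\log(\lambda+2)+\avg{d(X+N)}\\
&\leq\log(\lambda+2)+\avg{N^2}/\lambda~.
\end{align*}
The last step holds because, given $N$, the output leaves the interval with
probability at most $|N|/\lambda$ and by a distance of at most $|N|$. Since
$\lambda=\log\ell+O(1)$, this proves Eq.~(\ref{eq:Pure}) for $\alpha=1$.

\section{Restoring the Cutoff and Discrete Time}
\label{app:Restore}

Let $\alpha\leq1$ and $\ell>3$. In continuous time put $f(a,b)=\phi(a+b)$ and
$L=\ell$. In discrete time put $f(a,b)=F(\lfloor a\rfloor+\lfloor b\rfloor)$
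and $L=\ell+1$. The latter amounts to giving $A$ and $B$ independent uniform
fractional parts, which does not change their mutual information. In both
cases, then, the measure with density $f$ on $a\geq0$, $0\leq b<L$ has mass $Z$
and information $\EE(\ell)$. Split it into the part $\nu_0$ with $b<3$ and the
part $\nu$ with $b\geq3$.

For $b\geq3$:
\begin{align*}
k(a+b+1)\leq f(a,b)\leq k(a+b-2)~.
\end{align*}
Indeed, $k$ is decreasing, and $f(a,b)$ is either $k(a+b)$ or
$\int_n^{n+1}k(t)\,dt$ with $a+b-2<n\leq a+b$. Thus $\nu_-\leq\nu\leq\nu_+$,
where $\nu_-$ and $\nu_+$ are $\kappa_{4,L+1}$ and $\kappa_{1,L-2}$ translated
in $b$. Translation preserves information, so $I(\nu_\pm)=G(\ell)+o(1)$ by
Eq.~(\ref{eq:Pure}). All three measures have mass $Z+O(1)$. Two applications of
Eq.~(\ref{eq:Mono}) therefore give:
\begin{align*}
(1-\epsilon_-)I(\nu_-)-h(\epsilon_-)\leq I(\nu)
 \leq\frac{I(\nu_+)+h(\epsilon_+)}{1-\epsilon_+}~,
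\end{align*}
with $\epsilon_\pm=O(1/Z)$. Since $Z\geq\log\ell$, both $1/Z$ and $G(\ell)/Z$
tend to zero, and so $I(\nu)=G(\ell)+o(1)$.

The remaining part $\nu_0$ does not depend on $\ell$ and has finite
information. In discrete time this is at most $\log3$. In continuous time it is
finite by Eq.~(\ref{eq:IAB}) with $\ell=3$, as the density of $A$, proportional
to $\Phi(a)-\Phi(a+3)$, is bounded and $O(a^{-\alpha-1})$. Adding $\nu_0$ back
by Eq.~(\ref{eq:Mix}), again with $\epsilon=O(1/Z)$, yields:
\begin{align*}
\EE(\ell)=G(\ell)+o(1)
\end{align*}
in both time settings. This is Eq.~(\ref{eq:ERate}) together with the remaining
cases of Eqs.~(\ref{eq:E}) and (\ref{eq:Discrete}), and the proof is complete.

\section{A Remark on Time Binning}

This remark is not needed for the proof. For discrete time, App.~A of
Ref.~\cite{Marz16} uses an auxiliary inequality, $\EE\leq\ECT$ whenever the
discrete survival function is the continuous one sampled at the integers. We
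avoided it because it does not hold in that generality.

Take $\Phi(t)=(e^{-t}+e^{-\gamma t})/2$ and let $\gamma\to\infty$. Then
$\phi(a+b)$ is a sum of two product densities with masses $1/2$ and
$1/(2\gamma)$, so Eq.~(\ref{eq:Mix}) gives $\ECT\leq h(1/(1+\gamma))\to0$. In
discrete time, however, $\Pr(A=0|B=0)\to1-1/(2e)$ and $\Pr(A=0|B=1)\to1-1/e$,
and the probabilities of both conditions have positive limits. So, $\EE$ stays
bounded away from zero. The conclusions that Ref.~\cite{Marz16} drew from the
inequality for fractal renewal processes are nonetheless correct, by
Eqs.~(\ref{eq:Discrete}) and (\ref{eq:ERate}).

\end{document}
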